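# On the Capacity of Equivariant Features in Geometric Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Geometric Weisfeiler-Leman (GWL) test lets each node store an unbounded geometric object, whereas a geometric GNN stores a fixed number of vectors and tensors. We determine what this restriction costs when invariant scalar channels are free. (1) Geometric oversquashing obeys an exact law. Comparing $N$ geometric inputs across a chain takes $\rho N$ layers, up to a term independent of $N$, for an explicit rate $\rho$. (2) On labelled graphs with $n$ nodes and diameter $D$, matching GWL with $r\ge5$ vector channels takes depth $\Theta(D+n/r)$. (3) For every compact Lie group, dimension counts decide whether one feature type can be encoded losslessly in another at rate one. (4) For $SO(3)$, scalars can replace asymptotically exactly $3/110$ of the equivariant width, and can replace none of it below tensor order 11.

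## 1. Introduction

Equivariant GNNs pass vectors (Satorras et al., 2021) or spherical tensors (Thomas et al., 2018) between the nodes of a geometric graph. Joshi et al. (2023) bound their expressive power by the GWL test, and show that the bound is reached when aggregation and update are equivariant and injective. They also count the *invariant* aggregators that a continuous network needs.

They do not count the *equivariant* channels, although their experiments suggest that these matter. On chain-shaped graphs, several models need more layers than GWL. The authors tentatively attribute this to *geometric oversquashing*, the loss of orientation information in a feature space of fixed size.

There is a good reason to doubt that such a loss is unavoidable. Scalars can describe the whole shape of a subgraph. What remains is one rotation, which has three degrees of freedom. We therefore ask: **if scalar channels are unlimited, how much geometry can a given set of equivariant channels carry?**

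**Contributions.**

- In Section 3, we define capacities of a feature type and prove a coding theorem for every compact Lie group. The capacities are asymptotically the only obstructions to lossless encoding.
- In Section 4.1, we find the depth needed to distinguish geometric graphs across a bottleneck. It grows linearly with the amount of geometry on the two sides, even though only one dihedral angle is unknown. For vector inputs, an order-$\ell$ channel is worth exactly $\lceil \ell/2\rceil$ vector channels.
- In Section 4.2, we work out the theory for a single $SO(3)$-equivariant layer. The smallest possible ratio of output width to input width, as an infimum, is $107/110$.

## 2. Background

**Feature types.** Let $G$ be a compact Lie group with Lie algebra $\mathfrak g$. Maps are continuous and subgroups are closed. A *feature type* is a finite-dimensional real orthogonal representation $V$, and $NV$ is the sum of $N$ copies of it.

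We write $G_v$ for the stabiliser of $v$ and $\mathrm N(K)$ for the normaliser of $K\le G$. The subspace fixed by $K$ is $V^K$, and its orthogonal complement is $V_K$. The *equivariant width* of $V$ is $\operatorname{wd}V=\dim V_G$.

For $SO(3)$, let $U_\ell$ be the spherical tensors of order $\ell$, of dimension $2\ell+1$. For $V=\bigoplus_\ell a_\ell U_\ell$ we put
$$S_m(V)=\sum_\ell a_\ell\lfloor \ell/m\rfloor .$$

**Group actions.** We use the slice theorem, the Tietze–Gleason extension theorem for equivariant maps into representations, and the Mostow–Palais theorem that compact smooth $G$-manifolds embed in representations (Bredon, 1972). The multiples of $V$ together have only finitely many conjugacy classes of stabilisers, since a tuple has the same stabiliser as a spanning subtuple.

**Lossless layers.** A *lossless layer* from $V$ to $W$ is an injective $G$-map $V\to\mathbb R^q\oplus W$, where the number $q$ of scalars is arbitrary. A $G$-map $f$ is *isovariant* if $G_{f(v)}=G_v$ for all $v$.

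**Lemma 1.** *A lossless layer from $V$ to $W$ exists if and only if an isovariant map $V\to W$ exists.*

*Proof.* If $g$ fixes the $W$-part of the image of $v$ under a lossless layer, then $gv$ and $v$ have the same image, so $gv=v$. Conversely, append to an isovariant map finitely many invariant polynomials that separate orbits. Two inputs with the same image are then $v$ and $gv$, where $g$ fixes $f(v)$ and hence $v$. ∎

**Geometric GNNs.** For networks we take $G=SO(3)$. Nodes have distinct labels $1,\dots,n$. In a network of *hidden type* $W$, each node has a state in $\mathbb R^q\oplus W$ whose $W$-part starts at zero.

A layer is any continuous equivariant function of the node's own input and state, and of its neighbours' states and relative positions. The readout sees the final scalars. We place no limit on $q$ or on body order.

## 3. The Capacity of Equivariant Features

**Intuition.** Suppose an input is nearly symmetric under a half-turn. Scalars can record the size and shape of the asymmetry. They cannot record which way it points, because the half-turn leaves them unchanged. Some feature that the half-turn negates must therefore be nonzero.

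That feature must be nonzero for *every* way of breaking the symmetry. By the Borsuk–Ulam theorem, we need as many such features as there are symmetry-breaking directions. The same argument applies whenever a symmetry can grow by a prime factor.

**Definition 2.** A pair $H\lhd K$ of subgroups of $G$ is *elementary* if $K/H$ has prime order. The *capacity* of $V$ at this pair is
$$\kappa_{H,K}(V)=\dim V^H-\dim V^K .$$

That isovariant maps cannot decrease capacities is due to Wasserman (1991). We prove that there is no other obstruction at positive rate.

**Theorem 3 (Coding theorem).** *For feature types $V,W$ of any compact Lie group $G$, the following are equivalent.*

*(a) $\kappa_{H,K}(V)\le\kappa_{H,K}(W)$ for all elementary pairs.*

*(b) For some feature type $E$, there are lossless layers from $NV$ to $NW\oplus m_NE$ with $m_N=o(N)$.*

*If $G$ is abelian, these are also equivalent to:*

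*(c) For some $s$, there are lossless layers from $NV$ to $(N+s)W$ for all $N$.*

The encoder removes spurious output symmetries one type at a time, largest first. Near an output with a spurious symmetry, it hands the input blocks over to a second encoder one by one. At most one block is in transit at any point, so one checksum protects it. The proof is in Appendix B.

## 4. Understanding Geometric Oversquashing via Capacities

**Overview.** We apply Theorem 3 to two design choices: the depth of a network, and the tensor order of a layer. Proofs are in Appendices C and D.

### 4.1. Role of depth: an exact law for bottlenecks

A *loaded $k$-chain* is a straight path of $k\ge2$ labelled nodes with unit bonds, whose end nodes carry inputs $u,v\in NV$. Two loaded chains are geometrically isomorphic when their inputs differ by a common rotation about the axis. For $V=U_1$, the inputs can be read as bonds to $N$ further atoms. The case $N=1$ then contains the $k$-chains of Joshi et al.

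GWL distinguishes all loaded chains within $k$ iterations, whatever $N$ is. Let $T(N,k)$ be the least depth of a network of hidden type $W$ that does so. With the convention $0/0=0$, define
$$\rho(V,W)=\max_{m\ge1,\ p\text{ prime}}\ \frac{S_m(V)-S_{mp}(V)}{S_m(W)-S_{mp}(W)} .$$

**Theorem 4 (Depth law).** *If $\rho=\infty$, no depth suffices. Otherwise there is a constant $C=C(V,W)$ such that, for all $N$ and $k$,*
$$\rho N\ \le\ T(N,k)\ \le\ \rho N+k+C .$$
*In particular, for vector inputs and $W=\bigoplus a_\ell U_\ell$, we have $1/\rho=\sum_\ell a_\ell\lceil\ell/2\rceil$.*

The lower bound allows messages in both directions, while the upper bound uses only one. Feedback therefore does not improve the rate. For vector channels, the same order of growth describes the worst case over all graphs.

**Corollary 5.** *Let $r\ge5$ and $n>D\ge3$. Consider connected geometric graphs with $n$ labelled nodes, no vector inputs and diameter at most $D$. The least depth at which a network with $r$ vector channels distinguishes all of them is $\Theta(D+n/r)$. Depth $\Omega(n/r)$ is needed even on trees of degree three and diameter $O(\log n)$.*

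**Practical Implications.** Geometric oversquashing is a real limitation, and extra scalar width does not relieve it. On the trees of Corollary 5, a network of fixed equivariant width must be exponentially deeper than GWL.

For vector inputs, vector channels give the best rate per stored number. An order-2 channel has five components but is worth only one vector. Finally, the original $k$-chains have $N=1$, and one vector channel can relay both end bonds to the middle. The extra layers observed on them are thus not forced by capacity.

### 4.2. Role of tensor order: compressing a single layer

A bond fixes an axis, so Theorem 4 involves only $SO(2)$. A layer that re-encodes the features of one node must handle all of $SO(3)$.

**Proposition 6.** *For $SO(3)$, put $\Delta_m=S_m(W)-S_m(V)$. Condition (a) of Theorem 3 holds if and only if*
$$\Delta_m\ge\Delta_{m'}\ \text{ whenever } m\mid m',\qquad \Delta_1\ge2\Delta_2,\qquad \Delta_2\ge\Delta_3\ge\Delta_4. \tag{1}$$

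Width is not among these quantities, so it need not be conserved. We can say exactly how far it may fall.

**Theorem 7.** *Consider all lossless $SO(3)$-equivariant layers from $V$ to $W$ with $\operatorname{wd}V>0$.*

*(i) The infimum of $\operatorname{wd}W/\operatorname{wd}V$ is $107/110$.*

*(ii) If all tensor orders in $V$ and $W$ are at most 10, then $\operatorname{wd}W\ge\operatorname{wd}V$. With orders up to 11, this fails.*

**Practical Implications.** The injective updates needed to emulate GWL cannot be made much narrower by moving information into scalars. The saving is below 3% at any tensor order, and is zero at the orders in common use.

## 5. Conclusion

Equivariant channels are a resource that scalars cannot supply. Their capacities determine both the rate of lossless encoding and the depth needed to cross a bottleneck.

**Future Work.** It would be useful to know the depth law for unlabelled nodes and for $O(3)$, and whether the $o(N)$ term in Theorem 3 can be bounded for every compact Lie group.

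## A. Discussion

**Related Work.** Alon and Yahav (2021) identified oversquashing in ordinary GNNs, and Loukas (2020) derived depth–width bounds from communication complexity. Those arguments rely on the node state being small, whereas our scalars are unlimited. Sverdlov and Dym (2025) prove separation results for generic sparse geometric graphs. Our lower bounds come from special inputs, as do the obstructions to continuous canonicalisation of Dym et al. (2024).

Cen et al. (2024) determine which tensor orders vanish on symmetric inputs. Lin et al. (2026) study isovariant networks, and use a Borsuk–Ulam theorem to show that having the right stabiliser types does not guarantee an isovariant map. Theorem 3 identifies exactly what else is needed asymptotically.

In topology, the infimum in Theorem 7(i) is called the isovariant Borsuk–Ulam constant. Wasserman (1991) showed that it equals 1 for solvable groups, and Nagasaki (2018, 2021) gave lower estimates for $SO(3)$. Nagasaki (2006) proved converses to Wasserman's inequalities, with no overhead, for certain finite abelian groups. The use of fixed-point-free contractible spaces to evade Borsuk–Ulam obstructions appears in Bartsch (1992). Our checksum is the parity check of erasure coding.

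**Limitations.** The lower bounds are worst-case statements about continuous networks on continuous families of inputs. They do not apply to the countable datasets for which GWL is defined, or to readouts that pool equivariant features globally. The encoders are existence results, and we make no claim about learning them.

## B. Proof of the Coding Theorem (Section 3)

By Lemma 1, we work with isovariant maps. We write $\mathbb S(A)$ for the unit sphere of $A$.

### B.1. Necessity

**Lemma 8 (Borsuk–Ulam).** *Let $\mathbb Z_p$ act freely on $\mathbb S(A)$ and $\mathbb S(B)$, with $\dim B<\dim A$. Then every $\mathbb Z_p$-map $\mathbb S(A)\to B$ has a zero. So does every $\mathbb Z_p^2$-map $\mathbb S(A)\times\mathbb S(A)\to B\oplus B$, where the two factors act separately.*

*Proof.* The bundle with fibre $B$ over the lens space $\mathbb S(A)/\mathbb Z_p$ has nonzero mod $p$ Euler class $e$. By the Künneth formula, $e\times e\ne0$. The maps are sections of the bundles with these Euler classes. ∎

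Let $f:V\to W$ be isovariant and let $H\lhd K$ be elementary. Restrict $f$ to the sphere of $V^H\ominus V^K$ and project to $W^H\ominus W^K$. This gives a $K/H$-map without zeros, so $\kappa_{H,K}(V)\le\kappa_{H,K}(W)$. Applying this to the maps in (b) or (c) and dividing by $N$ gives (a).

### B.2. Maps that detect one subgroup

From now on, assume (a) and put $d(H)=\dim W^H-\dim V^H$. Then
$$d(H)\ge d(K)\quad\text{whenever }H\lhd K\text{ and }K/H\text{ is solvable}. \tag{2}$$
Indeed, $K/H$ has a subnormal series whose factors are circles or have prime order. A circle has the same fixed spaces in two given representations as its subgroup of large prime order.

For $H\le \mathrm N(K)$ we have $(V_K)^H=V^H\ominus V^{HK}$, and hence
$$\dim(W_K)^H-\dim(V_K)^H=d(H)-d(HK). \tag{3}$$

**Lemma 9.** *For representations $A,B$ of a compact Lie group $\Gamma$, there is a $\Gamma$-map $\psi:A\to B$ with $\psi(0)=0$ that is nonzero at every $x\ne0$ satisfying $\dim A^{\Gamma_x}\le\dim B^{\Gamma_x}$.*

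*Proof.* Let $\psi_1,\dots,\psi_r$ generate the polynomial equivariant maps $A\to B$ over the invariant polynomials. Their values at $x$ span $B^{\Gamma_x}$. This is because, for $b\in B^{\Gamma_x}$, the map $gx\mapsto gb$ extends to $A$ and can be approximated on the orbit by averaged polynomials.

Let $H$ be a stabiliser with $\dim A^H\le\dim B^H$. The unit vectors with stabiliser $H$ form an open subset $X$ of $\mathbb S(A^H)$. The map
$$X\times\mathbb R^r\to B^H,\qquad (x,a)\mapsto\sum_j a_j\psi_j(x)$$
is a submersion, so its zero set has dimension less than $r$. Choose $a$ outside the projections of these zero sets, one for each conjugacy class of $H$. Extend $\sum a_j\psi_j$ homogeneously from the sphere. ∎

To handle the remaining points, we use the following theorem of Oliver (1975, 1976): *every non-solvable compact Lie group acts smoothly on some closed disc without a fixed point.*

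**Lemma 10.** *Every compact Lie group $\Gamma$ has a representation $Z$ with the following property. Every free smooth $\Gamma$-manifold $X$ has a $\Gamma$-map into the unit ball of $Z$ whose values all have solvable stabilisers.*

*Proof.* If $\Gamma$ is solvable, take $Z=0$. Otherwise, assume the claim for proper subgroups, by induction on dimension and number of components.

Cover Oliver's disc by finitely many invariant open sets $O_j$ with $\Gamma$-maps $O_j\to\Gamma/L_j$, where each $L_j$ is proper. Take a subordinate invariant partition of unity $\lambda_j$. There is a $\Gamma$-map $\beta$ from $X$ to the disc, since such a map is a section of a bundle over $X/\Gamma$ with contractible fibre.

Viewing $X$ as a free $L_j$-manifold, induction gives $L_j$-maps $\pi_j:X\to B_j$ into balls that do not depend on $X$. Embed each $\Gamma\times_{L_j}B_j$ in a representation of $\Gamma$. If $\beta(x)\in O_j$ lies over $gL_j$, the point $[g,\pi_j(g^{-1}x)]$ is well defined and has solvable stabiliser. Multiply it by $\lambda_j(\beta(x))$, take the direct sum over $j$, and rescale. ∎

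**Lemma 11.** *There is a representation $Z$ of $G$ such that, for every $K\le G$ and every $N$, some $\mathrm N(K)$-map $(NV)_K\to(NW\oplus Z)_K$ vanishes only at $0$.*

*Proof.* We first build a $G$-map $\pi:NV\to Z$, with $Z$ independent of $N$, such that $G_x$ is normal in $G_{\pi(x)}$ with solvable quotient for all $x$.

Fix a stabiliser type $H$, and let $\Sigma_H\subset NV$ be the set of points of that type. The points with stabiliser exactly $H$ form a free $\mathrm N(H)/H$-manifold. Lemma 10 maps it to a ball $B_H$. This induces a $G$-map from $\Sigma_H$ to $G\times_{\mathrm N(H)}B_H$, which we embed in a representation.

Multiply this map by $\min\{1,\operatorname{dist}(\cdot,\overline{\Sigma}_H\setminus\Sigma_H)\}$. The product extends by zero to $\overline\Sigma_H$, and then equivariantly to $NV$. Let $\pi$ be the direct sum over the finitely many types $H$.

Now apply Lemma 9 to $\Gamma=\mathrm N(K)$, $A=(NV)_K$ and $B=(NW)_K$. Consider the map $x\mapsto(\psi(x),\pi(x)_K)$, where the subscript denotes projection to $Z_K$.

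Suppose that $x\neq0$ and $\pi(x)_K=0$. Then $K\le G_{\pi(x)}$, so $K$ normalises $G_x$ and $K/(K\cap G_x)$ is solvable. Hence $H=\Gamma\cap G_x$ is normal in $HK$ with solvable quotient. By (2) and (3), $\psi(x)\ne0$. ∎

### B.3. Repairing one symmetry type

A $G$-map $f$ *detects* $L\le G$ if $L$ fixes $v$ whenever it fixes $f(v)$. It then detects all conjugates of $L$. A map is isovariant if it detects every stabiliser occurring in its target.

A map $f=(f_0,f_1,\dots,f_n):nA\to Z\oplus nB$ is *blockwise* if $G_{v_i}\le G_{f_i(v)}$ for $1\le i\le n$.

**Lemma 12.** *Let $f:nA\to Y=Z\oplus nB$ be a blockwise $G$-map that detects every stabiliser of $Y$ properly containing $K$. Let $\varphi:A_K\to B_K$ be an $\mathrm N(K)$-map that vanishes only at $0$. Then there is a $G$-map*
$$F:nA\to Y\oplus B\oplus\mathfrak g$$
*that detects $K$. It also detects every subgroup that is detected by $f$ and is not conjugate to a subgroup of $K$. If $G$ is abelian, $F$ is blockwise in the components $nB$.*

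*Proof.* **The tube.** Let $\Sigma\subset Y$ be the submanifold of points whose stabiliser is conjugate to $K$, and put $\partial\Sigma=\overline\Sigma\setminus\Sigma$. Its tangent space at $p$ is $Y^{G_p}+\mathfrak g p$. Its normal space $\nu_p$ therefore lies in $Y_{G_p}$.

Choose a continuous invariant function $\delta:\Sigma\to(0,1]$ with $\delta(p)\le\frac12\operatorname{dist}(p,\partial\Sigma)$. Take it so small that $(p,y)\mapsto p+y$ is an open embedding on $\{y\in\nu_p,\ |y|<3\delta(p)\}$.

Let $\mathcal T$ be the image of the part where $|y|\le\delta(p)$. Then $\mathcal T\cup\partial\Sigma$ is closed. The two sets are disjoint, because stabilisers in $\partial\Sigma$ properly contain a conjugate of $K$.

**The construction.** Write $w=f(v)$ and $c=w_1+\dots+w_n$. If $w\notin\mathcal T$, set $F(v)=(w,c,0)$.

Otherwise write $w=p+u$ with $u\in\nu_p$, and let $K'=G_p=gKg^{-1}$. Note that $u$ is the projection of $w$ to $Y_{K'}$. Let $x_i$ be the projection of $v_i$ to $A_{K'}$, and put $z_i=g\varphi(g^{-1}x_i)$. This does not depend on the choice of $g$. Define
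$$\tau=n\Big(1-\frac{|u|}{\delta(p)}\Big),\qquad t_i=\min\{1,\max\{0,\tau-i+1\}\},$$
$$y_0=u_0,\qquad y_i=(1-t_i)u_i+t_i\,\frac{\delta(p)}{1+|z|}\,z_i\quad(1\le i\le n).$$
Then $y\in Y_{K'}$ and $|y|<2\delta(p)$. At most one $t_i$ lies strictly between 0 and 1.

Let $y^\perp$ be the projection of $y$ to $\nu_p$. Using an invariant inner product on $\mathfrak g$, define $\mu\in\mathfrak g$ by $\langle\mu,X\rangle=\langle y,Xp\rangle$. Set
$$F(v)=(p+y^\perp,\ c,\ \mu).$$

**Continuity.** When $|u|=\delta(p)$, all $t_i$ vanish. Then $y=u$ and $\mu=0$, so the two formulas agree. As $w\in\mathcal T$ approaches a point of $\partial\Sigma$, we have $\delta(p)\to0$, so their difference tends to zero. Thus $F$ is continuous. It is equivariant by construction.

**Detection.** Let $L$ be one of the subgroups in the statement, and suppose that it fixes $F(v)$.

If $w\notin\mathcal T$, then $L$ fixes $w$. Either $f$ detects $L$, or $L=K$ and $G_w$ properly contains $K$. In both cases $L$ fixes $v$.

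If $w\in\mathcal T$, then $L$ fixes $p$, because tube coordinates are unique. Hence $L\le K'$, which forces $L=K=K'$. The vectors $y^\perp$ and $\mu$ depend linearly and $K$-equivariantly on $y\in Y_K$. Since they are $K$-fixed, they vanish. So $y$ is orthogonal to $\nu_p$, to $\mathfrak gp$ and to $Y^K$, and therefore $y=0$.

It follows that $u_0=0$, and that $u_i=0$ whenever $t_i=0$. If $t_i=1$, then $x_i=0$, so $K$ fixes $v_i$. As $f$ is blockwise, $K$ fixes $w_i$, and again $u_i=0$.

At most one index remains. Since $K$ fixes the checksum $c$, we have $u_1+\dots+u_n=0$, so the remaining $u_i$ vanishes too. Thus $u=0$. Then every $t_i$ equals 1, every $x_i$ vanishes, and $K$ fixes $v$.

**The abelian case.** Here $K'=K$ and $\mathfrak gp\subset Y^K$, so $y^\perp=y$. Each of $p_i$, $u_i$ and $z_i$ is fixed by $G_{v_i}$. Hence $F$ is blockwise. ∎

### B.4. Sufficiency

*Proof of (a) ⇒ (b).* By Lemma 11, there is a representation $E$ containing $V$, $W$ and $\mathfrak g$ that has the following property.

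> (∗) For every $K\le G$ there is an integer $b$ such that, for all $N$, some $\mathrm N(K)$-map $(NV)_K\to(NW\oplus bE)_K$ vanishes only at $0$.

We prove (b) for any such $E$. List the stabiliser types in multiples of $E$ as $K_1,\dots,K_s$, so that no $K_i$ is conjugate to a subgroup of a later one.

We claim that, for each $j$, there are $G$-maps $NV\to NW\oplus mE$ that detect $K_1,\dots,K_j$ and have $m/N$ arbitrarily small. For $j=0$, take the zero map.

Suppose that we have such a map for $j-1$, with $m\le\varepsilon N$. Let $b$ be given by (∗) for $K=K_j$. By taking direct sums of the map, we may assume $b\le\varepsilon N$. Put $A=NV$ and $B=NW\oplus(m+b)E$.

The $n$-fold direct sum $nA\to nB$ is blockwise, so Lemma 12 applies to it. The resulting map detects $K_1,\dots,K_j$. Its target embeds in $nNW\oplus m'E$, where
$$m'=N+(n+1)(m+b)+1,\qquad \frac{m'}{nN}\le\frac2n+4\varepsilon .$$
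This proves the claim.

For $j=s$, the maps are isovariant. The least admissible $m_N$ is finite because $V\subset E$, and it is subadditive in $N$. Fekete's lemma gives $m_N=o(N)$. ∎

*Proof of (a) ⇒ (c).* Let $G$ be abelian. By (2), (3) and Lemma 9, every $K$ has a $G$-map $V_K\to W_K$ that vanishes only at $0$.

List the $s$ stabilisers in multiples of $W$, largest first. Start from the zero map $NV\to NW$, and apply Lemma 12 once for each stabiliser, with $A=V$, $B=W$ and $n=N$. The map stays blockwise. Each step adds one copy of $W$ to $Z$, together with the trivial representation $\mathfrak g$, which we discard. ∎

## C. Depth Proofs (Section 4.1)

Let $SO(2)$ be the group of rotations about the axis of the chain, and let $C_m$ be its subgroup of order $m$. Its elementary pairs are $C_m\lhd C_{mp}$. Since $U_\ell$ has weights $-\ell,\dots,\ell$,
$$\kappa_{C_m,C_{mp}}=2(S_m-S_{mp}).$$

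*Proof of Theorem 4.* **Lower bound.** Fix $H=C_m$ and $K=C_{mp}$, and take a network of depth $T$. Put
$$A=N(V^H\ominus V^K),\qquad B=T(W^H\ominus W^K).$$
Suppose that $\dim B<\dim A$. We use inputs $u,v\in\mathbb S(A)$. The loaded chain is then $H$-symmetric, so all states are $H$-fixed.

Consider the *pruned* computation, in which the states of the two end nodes are projected onto their $K$-fixed parts after each layer. By induction on the layers, every retained state in the chain is $K$-fixed.

Replace $u$ by $gu$, with $g\in K$. Everything else that the first node reads is $K$-fixed, so its newly computed state is rotated by $g$. This rotates the discarded part and leaves the retained part unchanged. By induction, nothing else changes. The same holds for $v$ at the last node.

The discarded parts therefore define a $(K/H)^2$-map $\mathbb S(A)\times\mathbb S(A)\to B\oplus B$. By Lemma 8, it has a zero $(u,v)$. On the inputs $(gu,v)$, for $g\in K$, nothing is discarded. The true network agrees there with the pruned one, and gives the same output for all $g$.

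Let $C_a$ and $C_b$ be the stabilisers of $u$ and $v$ in $SO(2)$. Both contain $H$ and neither contains $K$. So $p$ divides $a$, $b$ and $m$ to the same power, and $K\not\subset C_aC_b$. For $g\in K\setminus C_aC_b$, the chains $(gu,v)$ and $(u,v)$ are not isomorphic.

A network that distinguishes all loaded chains must therefore have $\dim B\ge\dim A$ for all $m$ and $p$. This gives $T\ge\rho N$, and is impossible if $\rho=\infty$.

**Upper bound.** The maximum defining $\rho$ runs over finitely many values, so $\rho=\alpha/\beta$ is rational. As representations of $SO(2)$, the types $\beta V$ and $\alpha W$ satisfy (a). Theorem 3(c) gives an $SO(2)$-isovariant map
$$f=(f_1,\dots,f_M):NV\to MW,\qquad M=\alpha(\lceil N/\beta\rceil+s)\le\rho N+C .$$

Each node knows the directed axis from its bonds and labels. Any $SO(2)$-equivariant rule therefore defines an $SO(3)$-equivariant layer on chains, which extends continuously to other inputs. Use the following rules.

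1. The first node stores separating $SO(2)$-invariants of $u$, and emits $f_t(u)$ at layer $t$.
2. Each interior node copies the equivariant state of its predecessor.
3. When $f_t(u)$ arrives, the last node stores separating $SO(2)$-invariants of the pair $(f_t(u),v)$.

This takes $M+k-1$ layers. (If $\rho=0$, the two ends simply store their invariant inputs.)

Suppose that $(u',v')$ produces the same scalars as $(u,v)$. After a rotation, $v'=v$ and $u'=gu$ for some $g$. Taking stabilisers in $SO(2)$, rule 3 shows that $g\in G_vG_{f_t(u)}$ for every $t$.

The closed subgroups of $SO(2)$ form a distributive lattice, given by divisibility. Hence
$$g\in G_v\bigcap_tG_{f_t(u)}=G_vG_u ,$$
and the two chains are isomorphic.

Finally, for $V=U_1$ only $m=1$ contributes, and $\ell-\lfloor\ell/p\rfloor$ is smallest at $p=2$. ∎

*Proof of Corollary 5.* **Lower bounds.** Attach to each end of a bond a tree with $N=\lfloor n/2\rfloor-1$ further nodes, at fixed distinct heights along the axis. If $n$ is odd, attach one more node on the axis. Let $u,v\in\mathbb R^{2N}$ be the horizontal offsets of the tree nodes.

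Repeat the pruning argument at the two ends of the bond, with $m=1$ and $p=2$. The only difference is that $g$ also rotates the states inside the corresponding tree. We obtain $T\ge N/r$. Stars give diameter 3, and balanced binary trees give degree three and diameter $O(\log n)$.

For the bound $\Omega(D)$, take a straight path of length $D$ and bend its two end bonds, either to the same side or to opposite sides. Attach the spare nodes to its middle, placing them on the axis. In fewer than $D/2-1$ layers, no node sees both bends, so all scalars agree on the two graphs.

**Upper bound.** In $O(D)$ layers, scalars tell every node the adjacency matrix, and hence a breadth-first tree rooted at node 1. In $D$ more layers, node $i$ obtains $x_i-x_1$ in its first vector channel. Let $X$ be the $3\times n$ matrix of these vectors.

Any prescribed combination $Xw$ can be summed up the tree. By pipelining, node 1 receives $r-1$ new combinations per layer after a delay of $D$.

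Dym and Gortler (2024) show that, for $6n+1$ generic choices of $(w,Q)\in\mathbb R^n\times\mathbb R^{n\times3}$, the invariants $|Xw|^2+\det(XQ)$ separate $SO(3)$-orbits. Each invariant uses four combinations. Node 1 can therefore store all of them within $O(D+n/r)$ layers. ∎

## D. Tensor Order Proofs (Section 4.2)

*Proof of Proposition 6.* The closed subgroups of $SO(3)$ are the cyclic groups $C_m$, the dihedral groups $D_m$, the polyhedral groups $\mathrm{Tet},\mathrm{Oct},\mathrm{Ico}$, and $SO(2)$, $O(2)$, $SO(3)$.

Let $e_\ell=1-\ell+2\lfloor\ell/2\rfloor$, which is 1 for even $\ell$ and 0 for odd $\ell$. The weights of $U_\ell$ give
$$\dim U_\ell^{C_m}=2\lfloor\ell/m\rfloor+1,\qquad \dim U_\ell^{D_m}=\lfloor\ell/m\rfloor+e_\ell .$$
These include $SO(2)$ and $O(2)$ as the case $m=\infty$.

Averaging characters shows that a polyhedral group with axes of orders $(a,b,c)$ has fixed dimension $\lfloor\ell/a\rfloor+\lfloor\ell/b\rfloor+\lfloor\ell/c\rfloor+1-\ell$. The orders are $(2,3,3)$ for $\mathrm{Tet}$ and $(2,3,4)$ for $\mathrm{Oct}$. The elementary pairs and their capacities are thus as follows.

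| Pair | Capacity |
|---|---|
| $C_m\lhd C_{mp}$ | $2(S_m-S_{mp})$ |
| $C_m\lhd D_m$ | $S_m+S_1-2S_2$ |
| $D_m\lhd D_{2m}$ | $S_m-S_{2m}$ |
| $SO(2)\lhd O(2)$ | $S_1-2S_2$ |
| $D_2\lhd\mathrm{Tet}$ | $2(S_2-S_3)$ |
| $\mathrm{Tet}\lhd\mathrm{Oct}$ | $S_3-S_4$ |

The first row implies $\Delta_m\ge0$, by taking $p$ large. The second and third rows then follow from the others, and the remaining rows are (1). ∎

*Proof of Theorem 7(i).* **Upper bound.** Take
$$V=10U_1\oplus2U_4\oplus3U_6\oplus2U_{10}\oplus U_{12}\oplus2U_{16},$$
$$W=3U_5\oplus2U_7\oplus U_{11}\oplus2U_{13}\oplus U_{17}\oplus U_{19}.$$
Here $\Delta_m=2$ for $m\in\{1,5,7,11,13,17\}$, and $\Delta_m=1$ for $m\in\{2,3,4,6,9,12,18,19\}$. All other $\Delta_m$ vanish, so (1) holds. The widths are 220 and 214. By Theorem 3, the infimum is at most $214/220=107/110$.

**Lower bound.** By (1), no lossless layer decreases the additive quantity
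$$\begin{aligned}\Phi={}&119(S_1-2S_2)+146(S_2-S_3)+36(S_3-S_4)+9(S_3-S_{18})+53(S_6-S_{18})\\&+74(S_1-S_5)+62(S_1-S_7)+38(S_1-S_{11})+26(S_1-S_{13})+2(S_1-S_{17})\\&+29S_{10}+53S_{14}+2S_{15}+28S_{21}+26S_{36}.\end{aligned}$$
Put $R(\ell)=110(2\ell+1)-\Phi(U_\ell)$. We show that
$$0\le R(\ell)\le 3(2\ell+1)\qquad\text{for all }\ell\ge1. \tag{4}$$
This gives $107\operatorname{wd}V\le\Phi(V)\le\Phi(W)\le110\operatorname{wd}W$, as required.

Collect terms as $\Phi=\sum c_mS_m$. With braces denoting fractional parts,
$$R(\ell)=110+\sigma\ell+\sum_m c_m\{\ell/m\},\qquad \sigma=220-\sum_m \frac{c_m}{m}\in(2.63,\,2.64).$$
The positive $c_m$ with $m\ge2$ sum to 191. The negative ones satisfy $\sum|c_m|(1-1/m)<372$. Therefore
$$2.63\,\ell-262\le R(\ell)\le2.64\,\ell+301,$$
which proves (4) for $\ell\ge100$. The remaining values are listed below, and all satisfy (4).

| $\ell$ | $R(\ell)$ |
|---|---|
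| 1–10 | 9, 0, 0, 27, 0, 39, 0, 27, 27, 63 |
| 11–20 | 0, 75, 0, 0, 72, 99, 0, 101, 0, 72 |
| 21–30 | 106, 135, 34, 109, 82, 99, 99, 135, 34, 116 |
| 31–40 | 15, 42, 80, 73, 108, 219, 118, 109, 135, 207 |
| 41–50 | 106, 126, 25, 90, 162, 153, 52, 127, 88, 124 |
| 51–60 | 126, 179, 78, 179, 190, 226, 226, 217, 116, 234 |
| 61–70 | 133, 124, 158, 185, 184, 261, 160, 189, 189, 234 |
| 71–80 | 133, 244, 143, 134, 206, 233, 232, 297, 196, 268 |
| 81–90 | 268, 259, 158, 214, 189, 180, 180, 245, 144, 288 |
| 91–99 | 275, 302, 302, 293, 266, 341, 240, 240, 278 |

∎

*Proof of Theorem 7(ii).* For orders at most 10, direct evaluation gives
$$\operatorname{wd}=(S_1-2S_2)+(S_2-S_3)+(S_1-S_5)+(S_1-S_7)+S_6+S_{10}.$$
By (1), no term can decrease. For order 11, take
$$V=6U_1\oplus U_2\oplus U_4\oplus2U_6\oplus2U_{10},\qquad W=2U_5\oplus2U_7\oplus2U_{11}.$$
These have widths 100 and 98. We have $\Delta_m=2$ for $m\in\{1,5,7,11\}$, $\Delta_m=1$ for $m\in\{2,3,4\}$, and $\Delta_m=0$ otherwise. So (1) holds.

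It remains to check that the overhead in Theorem 3 needs no order above 11. By Appendix B.4, it suffices to verify (∗) for a large multiple $E$ of $U_0\oplus\dots\oplus U_{11}$. The trivial subgroup imposes no condition. For any other $K$, there are two cases.

*Case 1: $\mathrm N(K)$ lies in a copy of $O(2)$.* For a constant $n_0$ and all $1\le m\le\infty$,
$$d(C_m)=n_0+2\Delta_m,\qquad d(D_m)=n_0-(\Delta_1-2\Delta_2)+\Delta_m .$$
By (1), $d$ is non-increasing under inclusion of subgroups of $O(2)$. Lemma 9 and (3) give (∗) with $b=0$.

*Case 2: $\mathrm N(K)$ is $\mathrm{Oct}$, $\mathrm{Ico}$ or $SO(3)$.* We claim that every subgroup of $\mathrm N(K)$ not containing $K$ fixes a nonzero vector of $E_K$.

For the two finite groups, this holds because $U_0,\dots,U_3$ contain all their irreducible representations, so that $E$ contains the regular one. For $K=SO(3)$, every proper subgroup lies in a copy of $O(2)$, $\mathrm{Oct}$ or $\mathrm{Ico}$. These fix nonzero vectors in $U_2$, $U_4$ and $U_6$ respectively.

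Let $Z$ be as in Lemma 11. Lemma 9 now gives an $\mathrm N(K)$-map $Z_K\to(bE)_K$, with $b=\dim Z$, that vanishes only at $0$. Composing it with the map of Lemma 11 gives (∗).

For large $N$, we thus have a lossless layer with orders at most 11, from width $100N$ to width $98N+o(N)$. ∎
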